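\documentclass[3p,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{hypo}{Hypothesis}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator*{\esssup}{esssup}
\DeclareMathOperator*{\essinf}{essinf}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\sI}{\mathsf I}
\newcommand{\sN}{\mathsf N}
\newcommand{\sP}{\mathsf P}
\newcommand{\sM}{\mathsf M}
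\newcommand{\sQ}{\mathsf Q}
\newcommand{\sA}{\mathsf A}
\newcommand{\sV}{\mathsf V}
\newcommand{\sR}{\mathsf R}
\newcommand{\av}[1]{\langle #1\rangle}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}
\title{{\bf Sobolev weak solutions of Hamilton-Jacobi-Bellman-Isaacs equations for recursive stochastic differential games: a sharp Lie bracket criterion for uniqueness}\tnoteref{n}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\tnotetext[n]{2020 {\it Mathematics Subject Classification.} Primary: 49N70; Secondary: 49L25, 35D30, 35H10.\\
{\it Key words and phrases.} Convex integration; entropy; Hamilton-Jacobi-Bellman-Isaacs equation; Lie bracket; Sobolev weak solution; stochastic differential game.}

\begin{abstract}
We consider zero-sum recursive stochastic differential games driven by smooth, possibly degenerate, noise vector fields. The players control the drift, the generator and a positive scalar factor of the diffusion. Under the regularity hypotheses of Wang and Xing, the value function is a locally Lipschitz Sobolev weak solution of the Hamilton-Jacobi-Bellman-Isaacs (HJBI) equation. We prove that it is the only such solution of polynomial growth if the Hamiltonian is affine along the covectors annihilating the noise fields and their \emph{first} Lie brackets. No convexity, smallness or H\"ormander condition is needed. When these fields and brackets span a space of constant positive dimension, the criterion is also necessary: if it fails, then for a suitable continuous running cost there are infinitely many Lipschitz weak solutions, even when H\"ormander's condition holds. Finally, for every finite $l$ we give a game which satisfies the criterion and has infinitely many $W^{1,l}_{\rm loc}$ solutions.
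\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}

Fleming and Souganidis \cite{FS} characterized the value of a zero-sum stochastic differential game (SDG) as the viscosity solution of an HJBI equation. Buckdahn and Li \cite{BL} did the same for costs given by a backward stochastic differential equation (BSDE). Wang and Xing \cite{WX} allowed monotonic non-Lipschitz generators and showed, by a time change of strategies, that the value is locally Lipschitz in time and space before maturity. Its first derivatives are thus locally bounded functions. Among the problems left open in \cite{WX} is the weak solvability of the HJBI equation in the Sobolev sense.

The essential question is uniqueness. Without noise, it is classical that a Hamilton-Jacobi equation can have infinitely many Lipschitz solutions almost everywhere \cite{DM}. With nondegenerate noise, strong solutions are viscosity solutions by Bony's maximum principle \cite{Bony,Lions}. For degenerate noise $\sigma$, weak and viscosity solutions of linear equations were compared by Ishii \cite{Ishii}. The semilinear theory of Barles and Lesigne \cite{BaLe} and Bally and Matoussi \cite{BM} requires the nonlinearity to depend on the gradient only through $\sigma^TDW$, so that the controlled part of the drift lies in the range of $\sigma$. Wei, Wu and Zhao \cite{WWZ} treated one-player problems, with a notion of solution based on one inequality for each control. This leaves open how much noise is needed for the weak formulation to single out the value of a game.

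In this paper we answer this question for diffusion coefficients $\lambda(t,x,u,v)\sigma(t,x)$, where $\lambda$ is a positive scalar and $\sigma$ is smooth. Let $\sigma_1,\dots,\sigma_d$ be the columns of $\sigma$ and put
\begin{equation}\label{E}
\cE(t,x)=\operatorname{span}\{\sigma_i(t,x),\ [\sigma_i,\sigma_j](t,x):1\le i,j\le d\}.
\end{equation}
Our criterion, called (B), is that the Hamiltonian be affine along $\cE^\perp$. It holds, for example, if the players can change the Stratonovich drift only by vectors in $\cE$. Under the hypotheses of Section \ref{sec2} we prove the following.
\begin{itemize}
\item The value is always a locally Lipschitz weak solution. Under (B), every locally Lipschitz weak solution is a viscosity solution, and the value is the unique one of polynomial growth (Theorem \ref{main}).
\item If $\dim\cE$ is a positive constant, (B) is \emph{equivalent} to the statement that locally Lipschitz weak solutions are viscosity solutions. It is also equivalent to uniqueness for all continuous running costs (Theorem \ref{iff}).
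\item The Lipschitz class cannot be replaced by $W^{1,l}_{\rm loc}$ for any finite $l$, even if $\cE=\R^n$ (Theorem \ref{sharp}).
\end{itemize}
So the range condition of the semilinear theory is not necessary, and hypoellipticity is not sufficient. Controls that change the direction of the noise are not covered, since the equation is then nonlinear in several second derivatives.

The main difficulty is that first brackets are critical. In time $r^2$ the noise moves the state by about $r^2$ along $[\sigma_i,\sigma_j]$, as far as a bounded drift does. Such a drift cannot be removed by a Girsanov transformation, and it is not a small perturbation. (An analogous competition occurs for the fractal Burgers equation, whose weak solutions are not unique in the supercritical range \cite{AA}.) Moreover, there may be no smoothing at all outside $\cE$. We add an artificial jump noise in the missing directions and bound the entropy of the occupation measure, with a constant that does not depend on the strength of the added noise. This gives a maximum principle of Bony type (Theorem \ref{bony}), which appears to be new.

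The device of running an adjoint solution along a heat flow, and controlling a rough coefficient by the dissipation of a quadratic functional, appears in the work of Loher, Mooney, Mouhot, Niebel, Silvestre and Zhu \cite{Letal} on kinetic equations. See also De Philippis, Gennaioli, Pigati and Rindler \cite{DGPR}, and the qualitative result \cite{DR}. What we add is the treatment of a critical drift along brackets, for general vector fields and without hypoellipticity. For the negative results we use the Baire category form of convex integration \cite{DM,Kir,DS}, with oscillations adapted to the noise. Theorem \ref{sharp} is in the spirit of \cite{AFS}.

Section \ref{sec2} fixes the setting. Section \ref{sec3} proves the maximum principle and the unique weak solvability. Section \ref{sec4} shows that the criterion and the solution class are sharp. Section \ref{sec5} contains three examples.

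\section{Preliminaries}\label{sec2}

We use the following notation.

\noindent$\bullet$\; $\Xi=(t,x)\in\R^{1+n}$. The gradient in $x$ is $D$ and the gradient in $\Xi$ is $\nabla$.

\noindent$\bullet$\; Vector fields act as derivations, and $\R^n$ is identified with $\{0\}\times\R^n$.

\noindent$\bullet$\; $\mathcal K$ is the class of continuous functions on $[0,T]\times\R^n$ that have polynomial growth and are locally Lipschitz in $(0,T)\times\R^n$.

Let $B$ be a $d$-dimensional Brownian motion on Wiener space. The controls $u,v$ are adapted processes with values in compact metric spaces $\mathbb U,\mathbb V$. The state and the cost $J(\Xi;u,v)=Y_t$ are given by
\begin{align*}
dx_s&=b(s,x_s,u_s,v_s)\,ds+\lambda(s,x_s,u_s,v_s)\sigma(s,x_s)\,dB_s,&x_t&=x,\\
dY_s&=-g(s,x_s,Y_s,Z_s,u_s,v_s)\,ds+Z_s\,dB_s,&Y_T&=h(x_T).
\end{align*}
The lower value is $W(\Xi)=\essinf_\beta\esssup_uJ(\Xi;u,\beta(u))$, where $\beta$ ranges over the nonanticipative strategies of \cite{BL,WX}. The upper game is symmetric and will not be discussed.

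\begin{hypo}\label{H1}\rm
(i) $\sigma\in C^\infty([0,T]\times\R^n;\R^{n\times d})$. The functions $b,\lambda$ are continuous, $0<\lambda_0\le\lambda\le\lambda_1$, and $b,\lambda\sigma$ are Lipschitz in $\Xi$ uniformly in $(u,v)$.

(ii) $g$ is continuous, and Lipschitz in $(x,z)$ uniformly in the other variables. For some $\theta\ge0$, the function $y\mapsto g(\Xi,y,z,u,v)-\theta y$ is nonincreasing.
\end{hypo}

The next hypothesis is used only for statements about $W$.

\begin{hypo}\label{H2}\rm
$h$ is Lipschitz and $g$ is uniformly Lipschitz in $t$. The continuity of $b,\lambda\sigma,g$ in $(u,v)$, and of $g$ in $y$, is uniform in $(\Xi,z)$. Moreover, either (I) $g$ is independent of $z$ and $|g(\cdot,y,\cdot,\cdot)-g(\cdot,0,\cdot,\cdot)|\le C(1+|y|^j)$ for some $j$, or (II) $g$ is uniformly Lipschitz in $y$.
\end{hypo}

Put $\cL=\frac12\sum_i\sigma_i^2$, and let $\tilde b=b-\frac12\lambda^2\sum_i(D\sigma_i)\sigma_i$ be the Stratonovich drift. With
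\[
H(\Xi,y,p,q)=\sup_{u\in\mathbb U}\inf_{v\in\mathbb V}\big\{\lambda^2q+\tilde b\cdot p+g(\Xi,y,\lambda\sigma^Tp,u,v)\big\},
\]
the HJBI equation reads
\begin{equation}\label{hjbi}
\partial_tV+H(\Xi,V,DV,\cL V)+f(\Xi)=0.
\end{equation}
Here $f\in C([0,T]\times\R^n)$ is an additional running cost, and $f=0$ for the game above. Viscosity solutions are understood as in \cite{CIL}.

\begin{prop}[{\cite[Propositions 3.1, 3.2, 4.1, Theorem 3.3]{WX}, \cite[Section 3, Theorem 4.2]{BL}}]\label{known}
Under Hypotheses \ref{H1} and \ref{H2}, $W$ belongs to $\mathcal K$, satisfies $W(T,\cdot)=h$, and is a viscosity solution of \eqref{hjbi} with $f=0$.
\end{prop}

For $P=(p_0,p)\in\R^{1+n}$ define
\[
F(\Xi,y,P)=\sup_{u}\inf_{v}\lambda^{-2}\big\{p_0+f(\Xi)+\tilde b\cdot p+g(\Xi,y,\lambda\sigma^Tp,u,v)\big\}.
\]
This function is continuous, and Lipschitz in $P$ locally uniformly in $\Xi$. Also $\partial_{p_0}F\ge\lambda_1^{-2}$. Since $\lambda_0\le\lambda\le\lambda_1$,
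\begin{equation}\label{sign}
q+F(\Xi,y,P)\quad\text{and}\quad p_0+H(\Xi,y,p,q)+f(\Xi)\quad\text{have the same sign.}
\end{equation}
Hence \eqref{hjbi} has the same viscosity solutions as $\cL V+F(\Xi,V,\nabla V)=0$.

\begin{definition}
A locally Lipschitz function $V$ on an open set $O\subset(0,T)\times\R^n$ is a (Sobolev) weak solution of \eqref{hjbi} if $\cL V+F(\Xi,V,\nabla V)=0$ in the sense of distributions. Equivalently, $\cL V\in L^\infty_{\rm loc}(O)$ and \eqref{hjbi} holds a.e.
\end{definition}

For $\lambda\equiv1$ this is the usual distributional formulation. When $\lambda$ is controlled, $F$ is nonlinear in $\partial_tV$, and regularity in time is needed even to state the definition.

\begin{definition}
Condition {\rm(B)} holds at $\Xi$ if $s\mapsto H(\Xi,y,p+s\xi,q)$ is affine for all $y,p,q$ and all $\xi\in\R^n$ orthogonal to the space $\cE(\Xi)$ of \eqref{E}.
\end{definition}

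We record the standard comparison argument in the form needed below.

\begin{lemma}\label{comp}
Under Hypothesis \ref{H1}, two viscosity solutions $V_1,V_2\in\mathcal K$ of \eqref{hjbi} that agree at $t=T$ are equal.
\end{lemma}
\begin{proof}
Let $\Pi=e^{\kappa(T-t)}\{(1+|x|^2)^j+1/t\}$, with $2j$ larger than the growth exponents of $V_1,V_2$. Let $C$ be the Lipschitz constant of $g$ in $z$. As $b$ and $\lambda\sigma$ grow linearly, for large $\kappa$ we have
\[
\mathcal M\Pi:=\partial_t\Pi+\sup_{u,v}\big\{\tfrac12\lambda^2\Tr(\sigma\sigma^TD^2\Pi)+b\cdot D\Pi+C|\lambda\sigma^TD\Pi|\big\}+\theta\Pi<0.
\]
If $V_1>V_2$ somewhere, then $(V_1-V_2)/\Pi$ has a maximum $\varepsilon>0$ at an interior point $\Xi_0$. Double the space variable at the maximum point $\Xi_0$ of $V_1-V_2-\varepsilon\Pi$ and apply \cite[Theorem 8.3]{CIL}. Near $\Xi_0$ we have $y_1:=V_1(t,x)>y_2:=V_2(t,x')$, so the generators differ by at most $\theta(y_1-y_2)+C'|x-x'|+C|z_1-z_2|$. In the limit we obtain $\varepsilon\mathcal M\Pi(\Xi_0)\ge0$, a contradiction.
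\end{proof}

\section{Sobolev weak solution of the HJBI equation}\label{sec3}

Subsection \ref{sub1} is independent of the game and proves the maximum principle. Subsection \ref{sub2} applies it to \eqref{hjbi}.

\subsection{An entropy estimate and a maximum principle}\label{sub1}

Let $\T=\R^{1+n}/\mathbb Z^{1+n}$, with standard basis $e_0,\dots,e_n$. Fix $0\le\nu\le n$ and $K\ge1$, and set
\[
\cB_K=\{\beta\in\operatorname{span}(e_0,\dots,e_\nu):\beta^0\ge1/K,\ |\beta|\le K\}.
\]
Let $X_1,\dots,X_{d'}$ be smooth vector fields on $\T$, and in this subsection write $\cL=\sum_iX_i^2$. For a smooth map $\beta:\T\to\cB_K$ and $0<\rho<1/4$, put
\[
\cG=\cL+\beta\cdot\nabla+\cJ,\qquad\cJ=\sum_{k>\nu}\cJ_k,\qquad
\cJ_k\psi=\int_0^\rho\frac{\psi(\cdot+se_k)+\psi(\cdot-se_k)-2\psi}{s^2}\,ds.
\]
This operator generates a jump diffusion with smooth coefficients. Start it at $0$, and let $\mu$ be its law at an independent exponential time of mean $\tau$. By It\^o's formula,
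\begin{equation}\label{res}
\int\cG\psi\,d\mu=\frac1\tau\Big(\int\psi\,d\mu-\psi(0)\Big),\qquad\psi\in C^\infty(\T).
\end{equation}
Let $S$ have law $\mu$, let $G$ be an independent standard Gaussian vector, and let $\mu_\ell$ be the density of $S_\ell=S+\ell G$ on $\T$.

\begin{lemma}\label{ent}
There are $\delta_0,C_0>0$, depending only on $n,d',K$, with the following property. Suppose that for $1\le k\le\nu$ there are smooth functions $\alpha^i_k,\gamma_k^{ij}$ on $\T$ such that
\begin{equation}\label{span}
|\gamma^{ij}_k|\le K,\qquad\Big|e_k-\sum_i\alpha_k^iX_i-\sum_{i,j}\gamma_k^{ij}[X_i,X_j]\Big|\le\delta_0.
\end{equation}
Then for each $\tau>0$ there is $\rho_0>0$, independent of $\beta$, such that for $\rho\le\rho_0$
\begin{equation}\label{dual}
\int\psi\,d\mu\le C_0+\log\int e^\psi\mu_\rho\qquad\text{for all bounded Borel }\psi.
\end{equation}
\end{lemma}

\begin{proof}
Constants $C$ depend only on $n,d',K$. Constants $\Lambda$ may also depend on $X_i,\alpha,\gamma,\tau$, but never on $\beta,\rho,\ell$. Integrals with no measure indicated are Lebesgue integrals over $\T$, and $\|\cdot\|_j$ is the norm of $L^j(\mu_\ell)$.

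{\bf Step 1. Identities along the heat flow.} For $0<\ell\le\rho$ put $\varphi=\log\mu_\ell$, $\omega=\sqrt{\mu_\ell}$ and $\beta_\ell(\Xi)=\E[\beta(S)\mid S_\ell=\Xi]\in\cB_K$. Differentiating the Gaussian kernel gives
\begin{equation}\label{gauss}
\nabla\varphi(S_\ell)=-\ell^{-1}\E[G\mid S_\ell],\qquad\nabla^2\varphi\ge-\ell^{-2}\mathrm{Id},\qquad\|\nabla^k\varphi\|_j\le C_{k,j}\ell^{-k}\quad(k\ge1).
\end{equation}
The last bound holds because $\ell^k\nabla^k\mu_\ell/\mu_\ell$ is a conditional expectation of Hermite polynomials in $G$. With $\delta_{k,s}\psi=\psi(\cdot+se_k)-\psi$, let
\[
\cD(\psi,\psi')=-\int\psi\cJ\psi'=\sum_{k>\nu}\int_0^\rho\!\int\delta_{k,s}\psi\,\delta_{k,s}\psi'\,\frac{ds}{s^2}.
\]
Define the following functions of $\ell$:
\begin{gather*}
\sI_k=\ell^2\|\partial_k\varphi\|_2^2,\qquad\sI=\sum_{k=0}^n\sI_k,\qquad\sN=\ell^4\|\nabla^2\varphi\|_2^2,\qquad\sV=\ell^2\|\nabla\beta_\ell\|_2^2,\\
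\sP=\ell\sum_i\|X_i\varphi\|_2^2,\qquad\sM=\ell^3\sum_i\|(\nabla^2\varphi)X_i\|_2^2,\qquad\sQ=\ell\,\cD(\omega,\omega),\\
\sA=\ell\int\mu_\ell\,\beta_\ell\cdot\nabla\varphi,\qquad\sR=\big(\ell(1+\sP+\sM)\big)^{1/2}.
\end{gather*}
By \eqref{gauss}, $\sI+|\sA|\le C$ and $\sR\le\Lambda$. Integration by parts gives $\int\mu_\ell(\partial_k\varphi)^4=-3\int\mu_\ell(\partial_k\varphi)^2\partial_k^2\varphi$, whence
\begin{equation}\label{four}
\ell^4\|\nabla\varphi\|_4^4\le C\sN.
\end{equation}

Let a dot denote $\ell\partial_\ell$, so that $\dot\mu_\ell=\ell^2\Delta\mu_\ell$. If $\mu_\ell r$ and $\mu_\ell r'$ solve this same heat equation, then
\[
(\ell\partial_\ell-\ell^2\Delta)(\mu_\ell rr')=-2\ell^2\mu_\ell\nabla r\cdot\nabla r'.
\]
This applies to the components of $\nabla\varphi$ and of $\beta_\ell$. Writing $\Ent(\mu_\ell)=\int\mu_\ell\varphi\ge0$, we obtain
\begin{equation}\label{flow}
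\begin{gathered}
\ell\partial_\ell\Ent(\mu_\ell)=-\sI,\qquad\ell\partial_\ell\|\beta_\ell\|_2^2=-2\sV,\qquad\dot\sI=2\sI-2\sN,\\
|\dot\sA-\sA|\le2(\sV\sN)^{1/2},\qquad|\dot\sP-\sP+2\sM|\le\Lambda\ell.
\end{gathered}
\end{equation}
The last error is $\ell^3\int\mu_\ell(\Delta a)\nabla\varphi\cdot\nabla\varphi$, where $a=\sum_iX_i\otimes X_i$.

{\bf Step 2. The mollified equation.} We claim that if $\|\nabla\psi\|_4\le C/\ell$ and $\|\nabla^2\psi\|_2\le C/\ell^2$, then
\begin{equation}\label{moll}
\Big|\ell\int\mu_\ell(\cL\psi+\beta_\ell\cdot\nabla\psi+\cJ\psi)-\frac\ell\tau\Big(\int\mu_\ell\psi-\E\psi(\ell G)\Big)\Big|\le\Lambda\sR.
\end{equation}
Apply \eqref{res} to $\E\psi(\cdot+\ell G)$, and write $\cL=a:\nabla^2+c\cdot\nabla$. The only discrepancy is that $a$ and $c$ are evaluated at $S$ instead of $S_\ell$. By Taylor's formula and \eqref{gauss}, it equals
\[
\ell^2\sum_k\int\partial_k\mu_\ell\,\partial_ka:\nabla^2\psi+O\big(\Lambda\ell^2\|\nabla^2\psi\|_2+\Lambda\ell\|\nabla\psi\|_2\big).
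\]
The second term is $O(\Lambda)$. In the first, $\partial_ka:\nabla^2\psi=2\sum_{i,j}(\partial_kX_i^j)X_i(\partial_j\psi)$, and we integrate by parts along $X_i$. Since $(\nabla^2\mu_\ell)X_i=\mu_\ell\{(\nabla^2\varphi)X_i+(X_i\varphi)\nabla\varphi\}$, the result is at most
\[
\Lambda\ell^2\sum_i\int\mu_\ell|\nabla\psi|\big(|\nabla\varphi|+|(\nabla^2\varphi)X_i|+|\nabla\varphi||X_i\varphi|\big)\le\Lambda\big(1+\ell^{-1/2}(\sM^{1/2}+\sP^{1/2})\big).
\]
Multiplication by $\ell$ proves \eqref{moll}.

Take $\psi=\varphi$. Then $\ell\int\mu_\ell\cL\varphi=-\sP+O(\Lambda\sR)$. Also $\cD(\mu_\ell,\varphi)\ge4\cD(\omega,\omega)$, because $(s-s')(\log s-\log s')\ge4(\sqrt s-\sqrt{s'})^2$. Finally $\int\mu_\ell\varphi\ge0$ and $\varphi\le C\log(1/\ell)$. Hence
\begin{equation}\label{diss}
\sP+4\sQ\le\sA+\Lambda\sR.
\end{equation}

In particular $\sP\le\Lambda$, so \eqref{flow} gives $\int_\ell^{2\ell}\sM\,d\ell'/\ell'\le\Lambda$. There are therefore arbitrarily small $\ell_0$ with $\sM(\ell_0)\le\Lambda$. For these, \eqref{diss} yields $\sP(\ell_0)\le C+\Lambda\ell_0^{1/2}\le C+1$. Fix such an $\ell_0$ and write $\av{\cdot}=\int_{\ell_0}^\rho(\cdot)\,d\ell/\ell$. For small $\rho$, integration of \eqref{flow} gives
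\begin{equation}\label{ints}
\av\sV\le C,\qquad\av\sN\le\av\sI+C,\qquad\av\sM\le\av\sP+C,\qquad|\av\sA|\le C+C\av\sN^{1/2}.
\end{equation}
Moreover $\av\sR\le\rho^{1/2}(2+\av{\sP+\sM})$. If $\rho$ is small in terms of $\Lambda$, the error in \eqref{diss} can be absorbed, and
\begin{equation}\label{upper}
\av{\sV+\sP+\sM+\sQ}+\Lambda\av\sR\le C\big(1+\av\sI^{1/2}\big).
\end{equation}

{\bf Step 3. Control of the Fisher information.} Let $L\ge1$, to be chosen in terms of $n,d',K$. We estimate $\sI_k$ in three cases.

\emph{(a) $1\le k\le\nu$.} In $\sI_k=\ell^2\int\partial_k\mu_\ell\,\partial_k\varphi$, replace the derivative on $\mu_\ell$ by the vector field in \eqref{span}. This costs at most $\delta_0\sI$. The terms with $\alpha^i_k$ are $O(\Lambda\sR)$. For the brackets, use
\[
\int\gamma\,X_i(X_j\mu_\ell)\,\partial_k\varphi=-\int\mu_\ell\,X_j\varphi\,\big(\gamma X_i\partial_k\varphi+\dv(\gamma X_i)\,\partial_k\varphi\big).
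\]
It follows that
\begin{equation}\label{Ia}
\sI_k\le\delta_0\sI+C(\sP\sM)^{1/2}+\Lambda\sR.
\end{equation}

\emph{(b) $k>\nu$.} The symbol of $-\cJ_k$ is $\vartheta(\kappa)=2\int_0^\rho(1-\cos\kappa s)s^{-2}ds$. It satisfies $\vartheta(\kappa)\le C|\kappa|$ for all $\kappa$, and $\vartheta(\kappa)\ge|\kappa|/C$ for $|\kappa|\ge1/\rho$. Thus $\kappa^2\le\rho^{-2}+C(L/\ell)\vartheta(\kappa)+(\ell/L)^2\kappa^4$. We have $\sI_k=4\ell^2\int(\partial_k\omega)^2$, and $\ell^4\int(\partial_k^2\omega)^2\le C\sN$ by \eqref{four}. Parseval's identity gives
\begin{equation}\label{Ib}
\sI_k\le4\ell^2/\rho^2+CL\sQ+CL^{-2}\sN.
\end{equation}

\emph{(c) $k=0$.} Let $\chi(s)=s(1+s^2/L^2)^{-1/2}$ and $\psi=\chi(\ell\partial_0\varphi)$. Then $|\chi(s)|\le\min(|s|,L)$, $|\chi'|\le1$ and $|\chi''|\le3$. By \eqref{gauss}, $\psi$ is admissible in \eqref{moll}, and the term containing $\tau$ is at most $2L\ell/\tau\le\Lambda\sR$. The drift term is
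\[
\ell\int\mu_\ell\beta_\ell\cdot\nabla\psi=-\ell\int\mu_\ell\psi\Big(\beta^0_\ell\partial_0\varphi+\sum_{k=1}^\nu\beta^k_\ell\partial_k\varphi+\dv\beta_\ell\Big),\qquad\|\psi\|_2\le\sI^{1/2}.
\]
Since $|X_i\psi|\le\ell|(\nabla^2\varphi)X_i|$, an integration by parts gives $\ell|\int\mu_\ell\cL\psi|\le(\sP\sM)^{1/2}+\Lambda\sR$.

For the jump term, write $\delta=\delta_{k,s}$ and let a prime denote translation by $se_k$. Then $\delta\mu_\ell\,\delta\psi=\delta\omega\,\{2\delta(\omega\psi)-(\psi+\psi')\delta\omega\}$. By the upper bound on $\vartheta$ and \eqref{four},
\[
\ell\,\cD(\omega\psi,\omega\psi)\le C\ell\,\|\omega\psi\|_{L^2(\T)}\|\nabla(\omega\psi)\|_{L^2(\T)}\le C(\sI\sN)^{1/2}.
\]
Hence $\ell|\int\mu_\ell\cJ\psi|\le C\sQ^{1/2}(\sI\sN)^{1/4}+2L\sQ$.

Finally $s^2\le2s\chi(s)+s^4/L^2$ and $\beta_\ell^0\ge1/K$. Combining these facts with \eqref{four} and Young's inequality, we get
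\begin{equation}\label{Ic}
\sI_0\le CL^{-2}(\sI+\sN)+C_L\Big(\sum_{k=1}^\nu\sI_k+\sV+\sP+\sM+\sQ\Big)+\Lambda\sR.
\end{equation}

{\bf Step 4. Conclusion.} Add \eqref{Ia}--\eqref{Ic}, integrate, and use \eqref{ints} and \eqref{upper}. This gives
\[
\av\sI\le(CL^{-2}+C_L\delta_0)\av\sI+C_L\big(1+\av\sI^{1/2}\big).
\]
Choose $L$, and then $\delta_0$, so that the first coefficient is at most $1/2$. Then $\av\sI\le C$, that is, $\Ent(\mu_{\ell_0})\le\Ent(\mu_\rho)+C$. Let $\ell_0\to0$. By lower semicontinuity, $\mu$ has a density and $\Ent(\mu)\le\Ent(\mu_\rho)+C$.

At $\ell=\rho$, the first two relations in \eqref{gauss} give
\[
\int\log\mu_\rho\,d\mu\ge\E\big[\varphi(S_\rho)-\rho\nabla\varphi(S_\rho)\cdot G-\tfrac12|G|^2\big]\ge\Ent(\mu_\rho)-\tfrac{n+1}2.
\]
So the relative entropy $\int\log(\mu/\mu_\rho)\,d\mu$ is at most a constant $C_0$, and \eqref{dual} follows from Jensen's inequality.
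\end{proof}

The point of the lemma is that $C_0$ does not depend on the size of the fields $X_i$. This allows us to stretch the transverse coordinates.

\begin{theorem}\label{bony}
Let $X_1,\dots,X_d$ be smooth vector fields near $0\in\R^{1+n}$, let $E=\operatorname{span}\{X_i(0),[X_i,X_j](0)\}$, and let $e_0\notin E$. Let $\cB$ be a nonempty compact subset of $\{se_0+e:s>0,\ e\in E\}$. If $w$ is Lipschitz near $0$ and, for a constant $c>0$,
\begin{equation}\label{strict}
\sum_iX_i^2w+\max_{\beta\in\cB}\beta\cdot\nabla w\ge c
\end{equation}
in the sense of distributions, then $w$ has no local maximum at $0$.
\end{theorem}

\begin{proof}
Choose linear coordinates in which $e_0$ is the first basis vector and $E=\operatorname{span}(e_1,\dots,e_\nu)$. For $1\le k\le\nu$ write $e_k=T_k(0)$, where $T_k=\sum\alpha_k^iX_i+\sum\gamma_k^{ij}[X_i,X_j]$ has constant coefficients. Take $K$ so large that $|\gamma^{ij}_k|\le K$ and $\cB\subset\cB_K$, and replace $\cB$ by $\cB_K$. Let $\delta_0,C_0$ be given by Lemma \ref{ent} with $d'=d+\nu$. Suppose that $w\le w(0)=0$ near $0$. After rescaling $w$ and $c$, we may assume $|\nabla w|\le1$.

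{\bf Step 1. Stretching and localization.} Let $\eta\in(0,1)$ be a number to be chosen in terms of $c,n,C_0$. Let $\Gamma$ be the linear map that divides the coordinates of index $k>\nu$ by $\eta$. It fixes $e_0,\dots,e_\nu$. Take $r$ so small that $\Gamma B_{4r}\subset(-\frac14,\frac14)^{1+n}$ and, on the ball $B_{4r}$, we have \eqref{strict}, $w\le0$ and $|\Gamma(e_k-T_k)|\le\delta_0$.

Multiply $w$ by a cutoff that equals $1$ on $B_r$, is supported in $B_{2r}$ and has gradient at most $2/r$. The new $w$ satisfies $|\nabla w|\le5$. Multiply the $X_i$ by a cutoff that equals $1$ near $\overline B_{3r}$ and is supported in $B_{4r}$. Add the fields $\chi e_k$, $1\le k\le\nu$, where $0\le\chi\le1$ is smooth, vanishes on $B_{2r}$ and equals $1$ outside $B_{3r}$. These fields annihilate $w$.

Now change variables by $\Gamma$ and regard all objects as defined on $\T$. Condition \eqref{span} holds with the combinations $(1-\chi)T_k+\chi e_k$. Moreover $w\le w(0)=0$, $|\partial_kw|\le5\eta$ for $k>\nu$, and
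\[
\cL w+\max_{\cB_K}\beta\cdot\nabla w\ge\Psi:=c\,1_O-\Lambda1_{\T\setminus O},\qquad O=\Gamma B_r,
\]
for some constant $\Lambda$.

{\bf Step 2. Mollification.} Let $w_\varepsilon$ be a standard mollification of $w$. Since $\nabla w\in L^\infty$, Friedrichs' lemma shows that $\cL w_\varepsilon-(\cL w)_\varepsilon$ is uniformly bounded and tends to $0$ in $L^1$. Also $\nabla w_\varepsilon\to\nabla w$ boundedly a.e. Using a partition of unity and the convexity of $\cB_K$, choose a smooth $\beta^\varepsilon:\T\to\cB_K$ that attains $\max\beta\cdot\nabla w_\varepsilon$ up to $\varepsilon$. Then
\[
\cL w_\varepsilon+\beta^\varepsilon\cdot\nabla w_\varepsilon\ge\Psi-R_\varepsilon,
\]
where the functions $R_\varepsilon\ge0$ are uniformly bounded and tend to $0$ in $L^1(\T)$. Let $\mu^\varepsilon$ be the measure in \eqref{res} for the drift $\beta^\varepsilon$. Since $w_\varepsilon\le0$,
\begin{equation}\label{final}
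c\le(c+\Lambda)\mu^\varepsilon(\T\setminus O)+\int R_\varepsilon\,d\mu^\varepsilon+\int|\cJ w_\varepsilon|\,d\mu^\varepsilon-\frac{w_\varepsilon(0)}\tau.
\end{equation}

{\bf Step 3. The four terms.} Apply \eqref{res} to a fixed smooth $\psi\ge0$ with $\psi(0)=0$ and $\psi\ge1$ off $O$. This gives $\mu^\varepsilon(\T\setminus O)\le\tau\sup|\cG\psi|$, and the supremum is bounded independently of $\varepsilon$ and $\rho$. Fix $\tau$ so that the first term in \eqref{final} is at most $c/4$. Then fix $\rho\le\rho_0$.

The last term tends to $0$ with $\varepsilon$. For the second, apply \eqref{dual} to $jR_\varepsilon$. As $\mu^\varepsilon_\rho\le C\rho^{-n-1}$, we get $\limsup_{\varepsilon\to0}\int R_\varepsilon\,d\mu^\varepsilon\le C_0/j$ for every $j$. So this term tends to $0$ as well.

For the third term, write
\[
\cJ_kw_\varepsilon=\int_0^\rho\big(\partial_kw_\varepsilon(\cdot+se_k)-\partial_kw_\varepsilon(\cdot-se_k)\big)\Big(\frac1s-\frac1\rho\Big)ds.
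\]
On a segment $I$ of length $\rho$ parallel to $e_k$, this differs by $O(\eta)$ from a fixed multiple of the Hilbert transform of $1_{3I}\partial_kw_\varepsilon$. The Hilbert transform has norm $O(j)$ on $L^j(\R)$ for $j\ge2$ (M. Riesz). Hence there is an absolute $c_1>0$ such that the mean of $\exp(c_1|\cJ_kw_\varepsilon|/\eta)$ over $I$, and thus over any cube of side $\rho$, is bounded by an absolute constant. The Gaussian of width $\rho$ is dominated by a summable combination of normalized indicators of such cubes. Therefore $\int\exp(c_1|\cJ_kw_\varepsilon|/\eta)\mu^\varepsilon_\rho\le C(n)$, and \eqref{dual} gives
\[
\int|\cJ w_\varepsilon|\,d\mu^\varepsilon\le C_1\eta,\qquad C_1=C_1(n,C_0).
\]
Choose $\eta$ in Step 1 so that $C_1\eta\le c/4$. Letting $\varepsilon\to0$ in \eqref{final} yields $c\le c/2$, which is absurd.
\end{proof}

\subsection{Existence and uniqueness}\label{sub2}

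From now on $\cL=\sum_iX_i^2$ with $X_i=\sigma_i/\sqrt2$, as in Section \ref{sec2}. The first implication needs no structural condition and follows the method of \cite{Ishii}.

\begin{prop}\label{vw}
Under Hypothesis \ref{H1}, every locally Lipschitz viscosity solution $V$ of \eqref{hjbi} is a weak solution.
\end{prop}
\begin{proof}
Work in a small ball, and let $V^\varepsilon(\Xi)=\sup_{\Xi'}\{V(\Xi')-|\Xi-\Xi'|^2/2\varepsilon\}$. Maximizers satisfy $|\Xi'-\Xi|\le C\varepsilon$. Suppose a smooth $\phi$ touches $V^\varepsilon$ from above at $\Xi$. Then $\nabla\phi(\Xi)=(\Xi'-\Xi)/\varepsilon$. By \cite[Theorem 3.2]{CIL}, there is a matrix $A$ such that $(\nabla\phi(\Xi),A)$ is a limiting superjet of $V$ at $\Xi'$ and
\[
AX_i(\Xi')\cdot X_i(\Xi')\le\nabla^2\phi(\Xi)X_i(\Xi)\cdot X_i(\Xi)+3\varepsilon^{-1}|X_i(\Xi)-X_i(\Xi')|^2.
\]
The last term is $O(\varepsilon)$. So $\cL V^\varepsilon+F(\Xi,V^\varepsilon,\nabla V^\varepsilon)\ge-o(1)$ in the viscosity sense. As $V^\varepsilon$ is semiconvex, this holds a.e. It also holds in distributions, since the singular part of $\nabla^2V^\varepsilon$ is nonnegative.

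Where $V$ and $V^\varepsilon$ are differentiable, $\nabla V^\varepsilon$ maximizes $P\mapsto\varepsilon^{-1}(V(\Xi+\varepsilon P)-V(\Xi))-|P|^2/2$. Hence $\nabla V^\varepsilon\to\nabla V$ boundedly a.e. along a sequence, and $\cL V+F(\Xi,V,\nabla V)\ge0$. Inf-convolution gives the reverse inequality.
\end{proof}

\begin{theorem}\label{main}
Assume Hypothesis \ref{H1}.
\begin{enumerate}[(i)]
\item A weak solution of \eqref{hjbi} satisfies both viscosity inequalities at every point where {\rm(B)} holds.
\item If {\rm(B)} holds throughout $(0,T)\times\R^n$, then \eqref{hjbi} has at most one weak solution in $\mathcal K$ with a given terminal value.
\item Assume also Hypothesis \ref{H2}, and let $f=0$. Then $W$ is a weak solution. If {\rm(B)} holds throughout, $W$ is the only weak solution in $\mathcal K$ with terminal value $h$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let (B) hold at $\Xi_0$, and let $\xi\perp\cE(\Xi_0)$. Put $\kappa(\xi)=\sup_u\inf_v\tilde b(\Xi_0,u,v)\cdot\xi$. Since $\sigma^T\xi=0$, the difference $H(\Xi_0,y,p+s\xi,q)-s\kappa(\xi)$ is bounded for $s>0$. By (B) it is constant, so
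\[
H(\Xi_0,y,p+\xi,q)=H(\Xi_0,y,p,q)+\kappa(\xi)\qquad\text{for all }y,p,q.
\]
Thus $\kappa$ is additive and continuous, and $\kappa(\xi)=b_0\cdot\xi$ for some $b_0\in\R^n$.

By \eqref{sign}, $F(\Xi_0,y,\cdot)$ is invariant under translation by the vectors $(-b_0\cdot\xi,\xi)$. These form the orthogonal complement of $\R e_0\oplus\cE(\Xi_0)$, where $e_0=(1,b_0)$. The gradient of $F(\Xi_0,y,\cdot)$ therefore lies a.e. in a compact set
\[
\cB=\{\beta\in\R e_0\oplus\cE(\Xi_0):\ |\beta|\le K,\ \text{the time component of $\beta$ is at least }\lambda_1^{-2}\}.
\]
Consequently,
\begin{equation}\label{Fb}
F(\Xi_0,y,P+P')-F(\Xi_0,y,P)\le\max_{\beta\in\cB}\beta\cdot P'.
\end{equation}

Let $V$ be a weak solution, let $\phi$ be smooth, and suppose that $w=V-\phi$ has a local maximum at $\Xi_0$. Assume that $\cL\phi+F(\Xi_0,V,\nabla\phi)=-2c<0$ at $\Xi_0$. Since $\nabla V$ is bounded and $F$ is continuous, \eqref{Fb} gives, a.e. near $\Xi_0$,
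\[
\cL w=-F(\Xi,V,\nabla\phi+\nabla w)-\cL\phi\ge c-\max_{\beta\in\cB}\beta\cdot\nabla w.
\]
This contradicts Theorem \ref{bony}. At a local minimum the same argument applies to $w=\phi-V$. This proves (i). Part (ii) follows from Lemma \ref{comp}, and (iii) from Propositions \ref{known} and \ref{vw}.
\end{proof}

\section{Sharpness of the criterion and of the solution class}\label{sec4}

Write $\Theta[V]=\cL V+F(\Xi,V,\nabla V)$. Both constructions below use the same category argument, in the form given in \cite{Kir,DS}.

\begin{lemma}\label{baire}
Let $U\subset(0,T)\times\R^n$ be bounded and open, and let $\phi$ be smooth near $\overline U$. Let $\cS\subset\phi+C_c^\infty(U)$ be nonempty, uniformly bounded, and bounded in $W^{1,l}(U)$ for some $l\in[2,\infty]$. Suppose there is $c>0$ such that each $V\in\cS$ is the uniform limit of functions $V_j\in\cS$ with
\begin{equation}\label{gain}
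\liminf_{j\to\infty}\|\nabla(V_j-V)\|_{L^2(U)}\ge c\|\Theta[V]\|_{L^2(U)}.
\end{equation}
Then the uniform closure $\overline\cS$ has a dense subset of functions $V$ for which, with $V-\phi$ extended by zero,
\begin{equation}\label{glue}
\cL(V-\phi)=-\big(\cL\phi+F(\Xi,V,\nabla V)\big)1_U\quad\text{in distributions on }(0,T)\times\R^n.
\end{equation}
\end{lemma}
\begin{proof}
The space $\overline\cS$ is complete. The map $V\mapsto\nabla(V-\phi)\in L^2$ is the pointwise limit of its mollified versions, which are continuous. By Baire's theorem its points of continuity are dense. Let $V$ be such a point, and let $V^k\in\cS$ converge to $V$ uniformly. Then $\nabla V^k\to\nabla V$ in $L^2$. Also $\Theta[V^k]\to0$ in $L^2(U)$, since otherwise \eqref{gain} and a diagonal choice would contradict continuity at $V$. Now pass to the limit in $\cL(V^k-\phi)=(\Theta[V^k]-\cL\phi-F(\Xi,V^k,\nabla V^k))1_U$.
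\end{proof}

\subsection{Necessity of the bracket condition}

\begin{prop}\label{non}
Assume Hypothesis \ref{H1}. Suppose that {\rm(B)} fails at a point of $(0,T)\times\R^n$ near which $\dim\cE$ is constant and positive.
\begin{enumerate}[(i)]
\item For $f=0$, equation \eqref{hjbi} has a Lipschitz weak solution in some ball that is not a viscosity solution.
\item For some continuous $f$, it has infinitely many Lipschitz weak solutions with compact support in $(0,T)\times\R^n$.
\end{enumerate}
\end{prop}

\begin{proof}
{\bf Step 1. A smooth starting function.} Near the given point, the projection onto $\cE^\perp$ is continuous, so (B) fails on an open set. Pick a point $\Xi_*$ of this set near which the rank of $\sigma$ is also constant. This rank is positive, because $\cE$ vanishes wherever $\sigma$ does.

There are $y,p,q$, a vector $\xi\perp\cE(\Xi_*)$ and numbers $s_-<0<s_+$ such that
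\[
H(\Xi_*,y,p+s_\pm\xi,q)=h_0+ks_\pm,\qquad h_1:=H(\Xi_*,y,p,q)\ne h_0.
\]
We assume $h_0>h_1$; in the other case all signs below are reversed. Put $P=(-h_1,p)$ and $\zeta=(-k,\xi)$, and rescale $\xi,k,s_\pm$ so that $|\zeta|=1$. By \eqref{sign}, for $f=0$,
\[
q+F(\Xi_*,y,P)=0<q+F(\Xi_*,y,P+s_\pm\zeta).
\]
Extend $\zeta$ near $\Xi_*$ to a continuous unit field in $\R^{1+n}$ orthogonal to $\cE(\Xi)$. Since $\sigma(\Xi_*)\ne0$, there is $\phi\in C_c^\infty((0,T)\times\R^n)$ with $(\phi,\nabla\phi,\cL\phi)(\Xi_*)=(y,P,q)$.

Let $U$ be a small ball about $\Xi_*$. For (i), keep $f=0$ and subtract a small positive multiple of $t-t_*$ from $\phi$. For (ii), take
\[
f=-\partial_t\phi-H(\Xi,\phi,D\phi,\cL\phi)-f_0,
\]
where $f_0$ is smooth, small, positive in $U$ and zero elsewhere. Then $f$ is small on $U$, and $\Theta[\phi]=0$ outside $U$. In either case, if $U$ and $\delta>0$ are small, then $\Theta[\phi]<0$ in $U$ and
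\begin{equation}\label{ends}
q'+F(\Xi,y',P')>0\quad\text{if }\Xi\in U\text{ and }|y'-\phi|,\ |q'-\cL\phi|,\ |P'-\nabla\phi-s_\pm\zeta|\le\delta.
\end{equation}

{\bf Step 2. Phases that the noise does not see.} We claim that for $\bar\Xi\in\overline U$ there is a quadratic polynomial $\Phi$, with uniformly bounded Hessian, such that
\begin{equation}\label{phase}
\nabla\Phi(\bar\Xi)=\zeta(\bar\Xi),\qquad X_i\Phi=O(|\Xi-\bar\Xi|^2),\qquad X_i^2\Phi=O(|\Xi-\bar\Xi|).
\end{equation}
Let $\mathbf X$ and $\mathbf Y$ be the matrices with columns $X_i$ and $-(\nabla X_i)^T\zeta$ at $\bar\Xi$, where $\nabla X_i$ is the space-time Jacobian. As $\zeta\cdot X_i=0$, it suffices to find a symmetric matrix $\nabla^2\Phi$ with $(\nabla^2\Phi)\mathbf X=\mathbf Y$.

The matrix $\mathbf X^T\mathbf Y$ is symmetric, because $\zeta\cdot[X_i,X_j]=0$. Also $\ker\mathbf X\subset\ker\mathbf Y$. Indeed, the $X_i$ span a smooth subbundle. If a section $\sum c_iX_i$ vanishes at $\bar\Xi$, its derivatives there lie in the fibre, which is orthogonal to $\zeta$. Let $\mathbf X^+$ be the pseudoinverse and $\mathbf Z=\mathbf Y\mathbf X^+$. Then $\nabla^2\Phi=\mathbf Z+\mathbf Z^T-\mathbf X\mathbf X^+\mathbf Z$ is a symmetric solution. It is continuous in $\bar\Xi$, since the rank is constant.

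{\bf Step 3. Oscillations.} Let $\cS$ consist of the functions $V=\phi+\psi$, $\psi\in C_c^\infty(U)$, such that, with $\alpha=\nabla\psi\cdot\zeta$,
\[
\Theta[V]<0,\qquad|\psi|,\ |\cL\psi|,\ |\nabla\psi-\alpha\zeta|<\delta,\qquad s_-<\alpha<s_+\qquad\text{in }U.
\]
This set contains $\phi$ and is bounded in $W^{1,\infty}(U)$. Let $K$ be a Lipschitz constant of $F$ in $P$ over $U$. Given $V\in\cS$, choose $A\in C_c^\infty(U)$ with
\[
0\le A\le|\Theta[V]|/2K,\qquad\|A\|_{L^2}\ge\|\Theta[V]\|_{L^2(U)}/4K.
\]
For $|s|\le A(\Xi)$ we have $\cL V+F(\Xi,V,\nabla V+s\zeta)\le\Theta[V]/2<0$. By \eqref{ends}, $\alpha+s$ never equals $s_\pm$, so it stays in $(s_-,s_+)$. All these strict inequalities are uniform on the support of $A$.

Fix a nonzero $\chi\in C_c^\infty((-\frac12,\frac12)^{1+n})$ with $0\le\chi\le1$. For $\Xi_j\in r\mathbb Z^{1+n}\cap U$, let $\Phi_j$ be the phase at $\Xi_j$, and set
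\[
\psi_r=\sum_j\chi_j\,r^3\sin(\Phi_j/r^3),\qquad\chi_j=A\,\chi\big((\Xi-\Xi_j)/r\big).
\]
The summands have disjoint supports. With sine and cosine evaluated at $\Phi_j/r^3$, on the $j$th cell
\[
X_i^2\psi_r=r^3(X_i^2\chi_j)\sin+\big(2X_i\chi_j\,X_i\Phi_j+\chi_jX_i^2\Phi_j\big)\cos-r^{-3}\chi_j(X_i\Phi_j)^2\sin.
\]
By \eqref{phase}, each term is $O(r)$. Moreover $\nabla\psi_r=\chi_j\cos(\Phi_j/r^3)\,\zeta+o(1)$ uniformly. Hence $V+\psi_r\in\cS$ for small $r$. Also $\psi_r\to0$ uniformly, while $\|\nabla\psi_r\|_{L^2}^2\to\frac12\|\chi\|^2_{L^2}\|A\|_{L^2}^2$. This is \eqref{gain}.

By Lemma \ref{baire}, $\phi$ is a uniform limit of Lipschitz weak solutions in $U$. In case (i) they cannot all be viscosity solutions, since then $\phi$ would be one by stability. In case (ii), \eqref{glue} shows that their extensions by $\phi$ are weak solutions in $(0,T)\times\R^n$. There are infinitely many of them, because their limit $\phi$ is not a solution.
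\end{proof}

Theorem \ref{main} and Proposition \ref{non} give the announced characterization.

\begin{theorem}\label{iff}
Assume Hypothesis \ref{H1}, and let $\dim\cE$ be constant and positive on $(0,T)\times\R^n$. The following are equivalent.
\begin{enumerate}[(i)]
\item Condition {\rm(B)} holds at every point of $(0,T)\times\R^n$.
\item For $f=0$, every weak solution of \eqref{hjbi} in any open set is a viscosity solution.
\item For every continuous $f$ and every terminal value, \eqref{hjbi} has at most one weak solution in $\mathcal K$.
\end{enumerate}
\end{theorem}

\begin{remark}\rm
In case (II) of Hypothesis \ref{H2}, the function $f$ in Proposition \ref{non} is Lipschitz. The game with generator $g+f$ and $h=0$ then satisfies all our hypotheses, and its value is one of infinitely many weak solutions.

Some assumption on the rank is needed for necessity. Take $n=d=1$, $\sigma=t-T/2$ and $H=q+|p|$. Then (B) fails exactly at $t=T/2$. Weak solutions are nevertheless viscosity solutions, because the viscosity inequalities extend from $t>T/2$ to $t=T/2$.
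\end{remark}

\subsection{Necessity of the Lipschitz class}

Let $n=3$, $\sigma_1=\partial_1$ and $\sigma_2=\partial_2+x_1\partial_3$, so that $\cE=\R^3$. Take $\lambda=1$, $b=(0,0,Ku)$ with $u\in[-1,1]$, and $g=h=0$. The value is $W\equiv0$, and the HJBI equation is
\begin{equation}\label{heis}
\partial_tV+\tfrac12(\sigma_1^2+\sigma_2^2)V+K|\partial_3V|=0,\qquad V(T,\cdot)=0.
\end{equation}
By Theorem \ref{main}, for every $K$ its only weak solution in $\mathcal K$ is $0$.

\begin{theorem}\label{sharp}
For every $l<\infty$ there is $K>0$ such that \eqref{heis} has infinitely many distributional solutions that are bounded and continuous on $[0,T]\times\R^3$ and belong to $W^{1,l}_{\rm loc}$.
\end{theorem}
\begin{proof}
We may assume $l\ge3$. Let $\phi=T-t$, let $U$ be the product of $(0,T)$ and an open unit cube, and fix $\delta>0$. For a smooth $V$ put $q=-\partial_tV-\cL V$ and $p=K\partial_3V$, so that $\Theta[V]=|p|-q$. On the wedge $q>|p|$ define
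\[
M(p,q)=q^{l-2}(2q^2-p^2)\ge q^l.
\]
Let $\cS$ consist of the functions $V=\phi+\psi$, $\psi\in C_c^\infty(U)$, such that
\[
q>|p|\ \text{ and }\ |\psi|+|\partial_t\psi|+|\sigma_1\psi|+|\sigma_2\psi|<\delta\ \text{ in }U,\qquad\int_UM(p,q)<3|U|.
\]
This set contains $\phi$, for which $(p,q)=(0,1)$. It is bounded in $W^{1,l}(U)$.

Fix a nonzero $\chi\in C_c^\infty(-\frac12,\frac12)$ with $0\le\chi\le1$, and put
\[
\Psi_r=r^2\sum_{k\in\mathbb Z}\chi(x_1/r-k)\sin\big((x_3-rkx_2)/r^2\big).
\]
We have $\sigma_2(x_3-rkx_2)=x_1-rk=O(r)$ on the support of the $k$th term. Hence $\sigma_i\Psi_r=O(r)$, $|\partial_3\Psi_r|\le1$, and $|\cL\Psi_r|\le C_2$ with $C_2$ depending only on $\chi$. As $r\to0$, the functions $\partial_3\Psi_r$ and $\cL\Psi_r$ tend weakly to $0$, and $(\partial_3\Psi_r)^2$ tends weakly to $c_0=\frac12\int\chi^2$.

Let $K\ge C_2$ and $0<\kappa\le1/4$. Given $V\in\cS$, choose $A\in C_c^\infty(U)$ with $0\le KA\le\kappa(q-|p|)$ and $\|KA\|_{L^2}\ge\frac\kappa2\|\Theta[V]\|_{L^2(U)}$. Adding $A\Psi_r$ to $V$ changes $(p,q)$ by
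\[
(\Delta p,\Delta q)=(KA\,\partial_3\Psi_r,\ -A\,\cL\Psi_r)+o(1).
\]
So the pointwise constraints persist for small $r$.

On the wedge, $M_{pp}=-2q^{l-2}$, and the derivatives of $M$ of order $j\le3$ are bounded by $C_lq^{l-j}$. In the Taylor expansion of $M$, the linear terms tend weakly to $0$. Therefore
\[
\limsup_{r\to0}\int_U\big(M(p+\Delta p,q+\Delta q)-M(p,q)\big)\le\Big(-c_0+\frac{C_l'}K+C_l'\kappa\Big)\int_Uq^{l-2}K^2A^2.
\]
Choose $K$ large and $\kappa$ small, in terms of $l$ and $\chi$ only, so that the bracket is negative. Then $V+A\Psi_r\in\cS$ for small $r$. Also $\|\partial_3(A\Psi_r)\|_{L^2}^2\to c_0\|A\|_{L^2}^2$, which gives \eqref{gain}.

Apply Lemma \ref{baire} over each cube of a tiling of $\R^3$, and add the resulting perturbations of $\phi$. They are continuous and vanish on the boundaries of their cells. By \eqref{glue} we obtain a solution $V\in W^{1,l}_{\rm loc}$ of \eqref{heis} with $|V-(T-t)|\le\delta$. Since $T-t$ is not a solution and $\delta$ is arbitrary, there are infinitely many.
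\end{proof}

\section{Examples}\label{sec5}

In all three examples, the unspecified coefficients are arbitrary subject to Hypotheses \ref{H1} and \ref{H2}.

\textbf{Example 5.1.} Let $n=3$, $\sigma_1=\partial_1$ and $\sigma_2=\partial_2+x_1\partial_3$. Then $\cE=\R^3$ and (B) is automatic. For every drift, intensity and generator, the value is the unique weak solution in $\mathcal K$. The players may steer with arbitrary bounded strength along $\partial_3$, which is nowhere in the range of $\sigma$.

\textbf{Example 5.2.} Let $n=4$, $\lambda=1$, $\sigma_1=\partial_1$ and $\sigma_2=\partial_2+\cos x_1\,\partial_3+\sin x_1\,\partial_4$. Then $\dim\cE=3$, and $\cE^\perp$ is spanned by $(0,-1,\cos x_1,\sin x_1)$. Since $\sigma_2+[\sigma_1,[\sigma_1,\sigma_2]]=\partial_2$, H\"ormander's condition \cite{Hor} holds and $\partial_t+\cL$ is hypoelliptic. Let $u\in[-1,1]$. For the drift $b=u[\sigma_1,\sigma_2]$, condition (B) holds and weak solutions in $\mathcal K$ are unique. For $b=u\,\partial_2$ it fails. In particular, for a suitable Lipschitz $f$ the equation
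\[
\partial_tV+\cL V+|\partial_2V|+f=0,\qquad V(T,\cdot)=0,
\]
has infinitely many compactly supported Lipschitz weak solutions.

\textbf{Example 5.3.} We use a variant of the investment game with friction in \cite{WX}. An investor chooses an exposure $\pi\in[\pi_0,\pi_1]$ and a consumption rate $c\in[c_0,c_1]$, where $\pi_0>0$ and $c_0<c_1$. The market reduces the exposure by a factor $v\in[v_0,1]$, where $v_0>0$. With constants $r,m$ and $\varsigma>0$, log-wealth satisfies
\[
dx^1_s=\big(r+mv_s\pi_s-\tfrac12\varsigma^2v_s^2\pi_s^2-c_s\big)ds+\varsigma v_s\pi_s\,dB_s.
\]
Here $\lambda=v\pi$ and $\cE=\R$, so the value is the unique weak solution in $\mathcal K$.

Now add a habit level $dx_s^2=(c_s-x^2_s)ds$ to the state. Then $\cE=\R\times\{0\}$. Along $\xi=(0,1)$, the asymptotic slopes of $H$ at $\pm\infty$ are $c_1-x^2$ and $c_0-x^2$, so (B) fails. The value is still a weak solution, but by Theorem \ref{iff} weak uniqueness fails for some running cost.

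\section{Conclusion}

For recursive SDGs with smooth noise fields and a controlled positive scalar intensity, the Sobolev formulation of the HJBI equation identifies the value among locally Lipschitz functions of polynomial growth when the Hamiltonian is affine along the annihilator of the noise fields and their first brackets. If their span has constant positive dimension, this condition is necessary for uniqueness with all continuous running costs. The Lipschitz regularity obtained in \cite{WX} cannot be relaxed to a finite Sobolev exponent in the uniqueness theorem. We have not found the exact condition at points where $\dim\cE$ changes, and we have not treated controls that change the direction of the noise.

\end{document}
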